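\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Log Sobolev inequalities and amenability]{Logarithmic Sobolev inequalities on homogeneous spaces: large time and amenability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
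Let $G$ be a connected Lie group with a left-invariant sub-Riemannian structure. We consider the heat kernel measures of the sum-of-squares sub-Laplacian, without drift, on the homogeneous spaces $H\backslash G$. Gordina and Luo showed that a logarithmic Sobolev inequality on $G$ descends to these spaces with the same constant. We study the growth of this constant with the time $t$. If $G$ is amenable, we prove the inequality on every $H\backslash G$ with constant $C(t+t^{5/2})$, where $C$ is independent of $H$ and $t$. If $G$ is not amenable, the optimal constant on $G$ itself grows at least exponentially. On every amenable $G$ of exponential volume growth, the optimal Poincar\'e constant has exact order $t^{3/2}$ for large $t$, so neither inequality holds there with a linear constant. We also give a solvable group whose logarithmic Sobolev constant grows at least like $t^2$.
\end{abstract}

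\maketitle
\tableofcontents

\section{Introduction}

The Gaussian measure of variance $t$ satisfies Gross's logarithmic Sobolev inequality \cite{Gross75} with constant $2t$. For the heat kernel measure on a complete Riemannian manifold, the Bakry--\'Emery method gives the same constant under nonnegative Ricci curvature. Under a negative lower bound it gives a constant exponential in $t$, see \cite[Chapter 5]{BGL}. Thus curvature bounds do not say whether exponential growth really occurs, even on a group such as $\operatorname{Sol}$.

In the sub-Riemannian setting the validity of the inequality was itself a problem. H.-Q.~Li \cite{Li} proved it on the Heisenberg group, and extensions and other approaches appear in \cite{Eldredge, HZ}. Following Gross \cite{Gross92}, Gordina and Luo \cite{GL} showed that if the inequality holds on a connected Lie group $G$, then it holds with the same constant on every homogeneous space $H\backslash G$. Recently Baudoin and Yang \cite{BY} proved the bound $|\nabla P_tf|\le Ce^{Ct}P_t|\nabla f|$ for left-invariant sub-Laplacians on connected Lie groups, with no exponential factor under polynomial volume growth. This yields a logarithmic Sobolev constant $Ct$ for groups of polynomial growth and $Cte^{Ct}$ for the others. Earlier, Melcher \cite{Melcher} had obtained a Poincar\'e inequality with linear constant on nilpotent groups, and raised the possibility that linear constants are much more general.

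We show that the growth of the constant is governed by amenability. Our sub-Laplacian is the sum of squares used in \cite{GL}, with no drift. For an amenable group, in particular for any solvable group, Theorem~\ref{thm.Main} gives the logarithmic Sobolev inequality on all its homogeneous spaces with constant $C(t+t^{5/2})$. No inequality on $G$ is assumed, and $C$ does not depend on the isotropy group. For a non-amenable group, a constant that does not depend on the isotropy group must grow at least exponentially. We also find the exact large-time order $t^{3/2}$ of the Poincar\'e constant on every amenable group of exponential growth. Hence the linear bound of \cite{BY} characterizes polynomial growth. We know of no earlier general polynomial bound on amenable groups, even in the Riemannian case.

We do not determine the exact order of the logarithmic Sobolev constant on amenable groups of exponential growth. An example shows that it can exceed $t^{3/2}$, and that the best exponent valid for all amenable groups lies between $2$ and $5/2$. Our constants depend on $G$ and its sub-Riemannian structure.

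The proof does not pass through a bound on $\nabla P_tf$. We first check that Brownian motion on an amenable group forgets its starting point on the diffusive scale. Infinite divisibility then lets us compare the heat kernel measures at proportional times, outside a set of small measure. This gives a Poincar\'e inequality in probability. We upgrade it to $L^2$, losing only a constant factor, by following conditional medians along the Brownian path. Short-time Gaussian bounds then give the logarithmic Sobolev inequality.

Section~\ref{sec.Prelim} fixes the setting and lists the known results we use. Section~\ref{sec.Main} states the main theorem and proves the upper bounds. The lower bounds come from three families of examples: groups of similarities in Section~\ref{sec.Sim}, noncompact simple groups in Section~\ref{sec.Simple}, and a ten-dimensional solvable group in Section~\ref{sec.Ten}.

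\section{Preliminaries}\label{sec.Prelim}

The letters $c,C$ denote positive constants that may change from line to line. They never depend on the time $t$ or on a test function.

\subsection{Sub-Riemannian structures on $G$ and on its homogeneous spaces}

Let $G$ be a connected Lie group of positive dimension, and let $X_1,\dots,X_n$ generate its Lie algebra $\mathfrak g$. We allow these vectors to be linearly dependent, so that the setting passes to quotient groups. With $\widetilde X_i$ the left-invariant vector fields, put
\[
\nabla f=(\widetilde X_1f,\dots,\widetilde X_nf),\qquad \Delta=\sum_{i=1}^n\widetilde X_i^2 .
\]
Let $|g|$ be the Carnot--Carath\'eodory distance from $e$ to $g$, let $\lambda$ be a left Haar measure, and let $V(r)=\lambda\{|g|\le r\}$. One always has $V(r)\le Ce^{Cr}$. The image $\check\lambda$ of $\lambda$ under inversion is a right Haar measure, for which the $\widetilde X_i$ are skew-symmetric.

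If $H$ is a closed subgroup, the fields $\widetilde X_i$ descend under $\operatorname{pr}:G\to M=H\backslash G$. They define the horizontal gradient on $M$, and $|\nabla f|\circ\operatorname{pr}=|\nabla(f\circ\operatorname{pr})|$.

\subsection{Hypoelliptic heat kernel measures}

Let $(g_t)$ be the diffusion with generator $\frac12\Delta$ started at $e$. Its increments $g_s^{-1}g_t$ are independent and stationary. The law $\mu_t$ of $g_t$ is invariant under inversion, and $\mu_s*\mu_t=\mu_{s+t}$. We write $h\mu_t$ for the law of $hg_t$, and $P_tf(h)=\E f(hg_t)$. As in \cite{GL}, the heat kernel measure on $M$ is $\mu_t^M=\operatorname{pr}_\sharp\mu_t$.

The density $q_t=d\mu_t/d\lambda$ is smooth and positive. The function $p_t(g)=q_t(g^{-1})$ is the density with respect to $\check\lambda$, and $\partial_tp_t=\frac12\Delta p_t$. The following facts are classical, see \cite{VSC} and \cite[Section 3]{DGS}.

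\begin{theorem}\label{thm.Classical}
For every finite $T$ there are $c,C$ such that, for $0<t\le T$ and $g\in G$,
\begin{equation}\label{eq.Gauss}
\frac{c}{V(\sqrt t)}e^{-C|g|^2/t}\le q_t(g)\le \frac{C}{V(\sqrt t)}e^{-c|g|^2/t},\qquad V(2\sqrt t)\le CV(\sqrt t).
\end{equation}
If $G$ has polynomial volume growth, one can take $T=\infty$. For every $G$ and every compact $K\subset G$,
\begin{equation}\label{eq.Harnack}
\mu_t\le C_K\,h\mu_{t+1},\qquad h\in K,\ t\ge1 .
\end{equation}
\end{theorem}

For $t=1$, \eqref{eq.Harnack} is the local parabolic Harnack inequality, and the general case follows by convolution. By \eqref{eq.Gauss} there is an integer $\kappa\ge2$ such that
\begin{equation}\label{eq.Slow}
e^{c|g|^2/\tau}q_\tau(g)\le Cq_{\kappa\tau}(g),\qquad 0<\kappa\tau\le T .
\end{equation}
Integrating this and splitting $g_t$ into $\kappa$ increments gives $\E e^{c|g_t|^2/t}\le C$ for $t\le T$.

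We use the total variation distance $\|\nu-\nu'\|=\sup_E|\nu(E)-\nu'(E)|$, and put
\[
\phi_t(h)=\|h\mu_t-\mu_t\| .
\]
This is nonincreasing in $t$. By Scheff\'e's lemma, $(h,t)\mapsto h\mu_t$ is continuous in total variation for $t>0$.

\subsection{Logarithmic Sobolev and Poincar\'e inequalities}

\begin{notation}
We denote by $C_{LS}(M,t)$ and $C_P(M,t)$ the best constants in
\[
\Ent_{\mu_t^M}(f^2)\le C_{LS}\int_M|\nabla f|^2d\mu^M_t,\qquad
\Var_{\mu_t^M}(f)\le C_P\int_M|\nabla f|^2d\mu^M_t,
\]
for $f\in C_c^\infty(M)$. Here $\Ent_\mu(F)=\int F\log F\,d\mu-\int F\,d\mu\,\log\int F\,d\mu$. On $G$ we write $\cE_t(f)=\int|\nabla f|^2d\mu_t$ and $\mathcal C=\R+C_c^\infty(G)$. We fix a smooth $\chi:\R\to[0,1]$ with $0\le\chi'\le2$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
\end{notation}

By Fatou's lemma both inequalities extend to the domain of the closed Dirichlet form. Mollifying functions of $|g|$ gives cutoffs $\Theta_R\in C_c^\infty(G)$ with $0\le\Theta_R\le1$, $\Theta_R=1$ on $\{|g|\le R\}$ and $|\nabla\Theta_R|\le C/R$. So on $G$ the inequalities hold for all smooth $f$ with $f,|\nabla f|\in L^2(\mu_t)$. Applying them to $f\circ\operatorname{pr}$ gives the transfer principle of \cite{GL}:
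\begin{equation}\label{eq.Transfer}
C_{LS}(H\backslash G,t)\le C_{LS}(G,t),\qquad C_P(H\backslash G,t)\le C_P(G,t).
\end{equation}
Thus $C_{LS}(G,t)$ is the best constant that works for all isotropy groups. We also use $C_{LS}(G,t)\ge2C_P(G,t)$ and Rothaus's inequality \cite[Section 5.1]{BGL}
\begin{equation}\label{eq.Rothaus}
\Ent_\mu(f^2)\le\Ent_\mu\big((f-\textstyle\int f\,d\mu)^2\big)+2\Var_\mu(f).
\end{equation}

\subsection{Representations of amenable Lie groups}

A connected Lie group is \emph{amenable} if its quotient by its radical is compact. This is a property of $\mathfrak g$, and we assume it in this subsection. All representations are real and finite-dimensional.

An irreducible representation has the form $e^{\alpha(g)}O(g)$, where $\alpha:G\to\R$ is a homomorphism and $O$ preserves an inner product. Indeed, the image of $\mathfrak g$ is reductive \cite[I, \S6]{Bourbaki}, its semisimple part is compact, and its center acts by real or complex scalars by Schur's lemma. The \emph{weights} of a representation are the homomorphisms $\alpha_1,\dots,\alpha_l$ attached to the factors of a composition series, listed from the smallest submodule upwards. We call the representation \emph{neutral} if all its weights vanish.

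By \cite{Guivarch, Jenkins}, $G$ has polynomial growth if $\Ad$ is neutral, and exponential growth otherwise. Non-amenable groups have exponential growth. If $\alpha\neq0$, then $\alpha(g_t)$ is a centered real Brownian motion with positive variance, since the $X_i$ generate $\mathfrak g$.

The next estimate is a form of the familiar argument behind diffusivity on such groups, compare \cite{Thompson, BTZ}.

\begin{lemma}\label{lem.Norm}
Let $\rho$ have weights $\alpha_1,\dots,\alpha_l$. If $|x_1|,\dots,|x_k|\le D$, then
\begin{equation}\label{eq.Norm}
\|\rho(x_1\cdots x_k)\|\le Ck^le^{CD}\max_{i_1\le\dots\le i_k}\exp\sum_{j=1}^k\alpha_{i_j}(x_j).
\end{equation}
For $t\ge1$ there is a random variable $\zeta_t\ge0$ with $\E\zeta_t\le C\log(2t)$ such that
\begin{equation}\label{eq.NormBM}
\log\|\rho(g_t)\|\le\zeta_t+\max_{0=s_0\le\dots\le s_l=t}\ \sum_{i=1}^l\big(\alpha_i(g_{s_i})-\alpha_i(g_{s_{i-1}})\big).
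\end{equation}
\end{lemma}

\begin{proof}
Write $\rho$ in block upper triangular form. A block of the product is a sum of at most $Ck^l$ terms $\rho_{i_0i_1}(x_1)\cdots\rho_{i_{k-1}i_k}(x_k)$ with $i_0\le\dots\le i_k$. A diagonal factor has norm $e^{\alpha_{i_j}(x_j)}$. Fewer than $l$ factors are off the diagonal, and each has norm at most $Ce^{CD}e^{\alpha_{i_j}(x_j)}$. This proves \eqref{eq.Norm}. For \eqref{eq.NormBM}, split $g_t$ into $\lceil t\rceil$ increments of equal duration. Their lengths have uniformly Gaussian tails, so the largest has expectation at most $C\log(2t)$.
\end{proof}

\section{Logarithmic Sobolev inequalities on homogeneous spaces}\label{sec.Main}

\subsection{Main result}

\begin{theorem}\label{thm.Main}
Let $G$ be a connected Lie group, let $X_1,\dots,X_n$ generate its Lie algebra, and consider the heat kernel measures of $\frac12\sum_i\widetilde X_i^2$. The following statements hold with constants depending only on $G$ and the $X_i$.
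\begin{enumerate}
\item If $G$ is amenable, then for every closed subgroup $H$ and every $t>0$,
\[
C_{LS}(H\backslash G,t)\le C(t+t^{5/2}),\qquad C_P(H\backslash G,t)\le C(t+t^{3/2}).
\]
\item If $G$ is amenable and has exponential volume growth, then
\[
C_{LS}(G,t)\ge2C_P(G,t)\ge ct^{3/2},\qquad t\ge1.
\]
\item If $G$ is not amenable, then $C_{LS}(G,t)\ge2C_P(G,t)\ge e^{ct}$ for large $t$.
\item There is a ten-dimensional solvable $G$ such that $C_{LS}(G,t)\ge ct^2$ for large $t$ whenever the $X_i$ form a basis of $\mathfrak g$.
\end{enumerate}
\end{theorem}

Together with the known linear bound under polynomial growth (see \cite{BY} or Remark~\ref{rem.Poly}), this gives two characterizations.

\begin{corollary}
In the setting of Theorem~\ref{thm.Main}, as $t\to\infty$,
\begin{align*}
G\text{ is amenable}&\iff C_{LS}(G,t)=O(t^{5/2})\\
&\iff C_{LS}(G,t)\le e^{o(t)},\\
G\text{ has polynomial growth}&\iff C_{LS}(G,t)=O(t)\\
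&\iff C_{LS}(G,t)=o(t^{3/2}).
\end{align*}
\end{corollary}

The rest of this section proves part (1). Every $H\backslash G$ is a homogeneous space of the universal cover of $G$. By \eqref{eq.Transfer}, we may therefore assume that \emph{$G$ is amenable and simply connected and $H$ is trivial}. Connected normal Lie subgroups of $G$ are then closed and simply connected, with simply connected quotients.

\subsection{Fisher information of the heat kernel measure}

\begin{lemma}\label{lem.Length}
There is a continuous $\ell:G\to[0,\infty)$ with $\ell(g^{-1})=\ell(g)$ and $\ell(gh)\le\ell(g)+\ell(h)$ such that
\begin{enumerate}
\item[(a)] $\E\ell(g_t)\le C(1+\sqrt t)$;
\item[(b)] $\log^+|u|\le C(1+\ell(\exp u))$ for $u$ in the nilradical $\mathfrak n$, where $|u|$ is a Euclidean norm;
\item[(c)] $\int e^{-C\ell}\,d\lambda<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The radical of $\mathfrak g/\mathfrak n$ is central, so $G/\exp\mathfrak n=K\times\R^k$ with $K$ compact. Let $a_1,\dots,a_k:G\to\R$ be the coordinates on $\R^k$. By Ado's theorem \cite[I, \S7]{Bourbaki}, $\mathfrak g$ has a faithful representation in which $\mathfrak n$ acts nilpotently. Let $\rho_0$ be the corresponding representation of $G$, and put
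\[
\rho=\rho_0\oplus e^{a_1}\oplus\dots\oplus e^{a_k},\qquad
\ell(g)=\log\max(\|\rho(g)\|,\|\rho(g)^{-1}\|).
\]
Part (a) follows from \eqref{eq.NormBM} and the symmetry of $\mu_t$ when $t\ge1$, and from $\ell(g)\le C|g|$ when $t\le1$. Part (b) holds because $d\rho_0(u)$ is a fixed polynomial in the unipotent matrix $\rho_0(\exp u)$.

If $\ell(g)$ is bounded, then so are the $a_i(g)$. Hence $g=x\exp u$ with $x$ in a compact set and $u\in\mathfrak n$, and $u$ is bounded by (b). So $\ell$ is proper. Now cover the matrices of norm at most $e^R$ by $Ce^{CR}$ sets of diameter $e^{-R}/2$. If $\ell(g)\le R$ and $\rho(g),\rho(h)$ lie in the same set, then $\ell(g^{-1}h)\le\log2$. Thus $Ce^{CR}$ left translates of one compact set cover $\{\ell\le R\}$, which gives (c).
\end{proof}

\begin{lemma}\label{lem.Fisher}
The Fisher information $I(t)=\int|\nabla\log p_t|^2d\mu_t$ satisfies
\[
I(t)\le C(t^{-1}+t^{-1/2}),\qquad \phi_t(h)\le|h|\sqrt{I(t)} .
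\]
If $G$ has polynomial growth, then $I(t)\le C/t$.
\end{lemma}

\begin{proof}
Fisher information is a convex functional of the measure and is invariant under left translations. Since $\mu_{s+t}=\int h\mu_t\,\mu_s(dh)$, the function $I$ is nonincreasing. Integration by parts and Young's inequality give
\begin{align*}
\frac d{ds}\int\Theta_R^2\,p_s\log p_s\,d\check\lambda
\le{}&-\frac14\int\Theta_R^2|\nabla\log p_s|^2d\mu_s\\
&+\int|\nabla\Theta_R|^2(1+\log p_s)^2d\mu_s .
\end{align*}
By \eqref{eq.Gauss}, the last term tends to zero as $R\to\infty$, locally uniformly in $s>0$. Therefore the entropy $\mathsf h(t)=-\int\log p_t\,d\mu_t$ is nondecreasing, and
\[
\frac t8I(t)\le\frac14\int_{t/2}^tI(s)\,ds\le\mathsf h(t)-\mathsf h(t/2).
\]
In the range of \eqref{eq.Gauss} we have $\mathsf h(t)=\log V(\sqrt t)+O(1)$, so $I(t)\le C/t$ there. For $t\ge2$, Jensen's inequality and Lemma~\ref{lem.Length} give
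\[
\mathsf h(t)\le C\,\E\ell(g_t)+\log\int e^{-C\ell}\,d\check\lambda\le C\sqrt t,
\]
while $\mathsf h(t/2)\ge\mathsf h(1)$. This proves the bounds on $I$.

Finally, by inversion, $2\phi_t(h)=\int|p_t(gh)-p_t(g)|\,d\check\lambda(g)$. Integrating along a horizontal path from $e$ to $h$ bounds this by $|h|\int|\nabla p_t|\,d\check\lambda\le|h|\sqrt{I(t)}$.
\end{proof}

\subsection{Dependence on the starting point}

\begin{proposition}\label{prop.Mixing}
Let $\omega_G(\eta)=\sup\{\E\phi_t(g_s):t>0,\ 0\le s\le\eta t\}$. Then $\omega_G(\eta)\to0$ as $\eta\to0$.
\end{proposition}

The proof is by induction on the dimension and needs three lemmas.

\begin{lemma}\label{lem.Ideal}
Suppose $\Ad$ is not neutral, and let $W$ be minimal among the ideals that are not neutral $G$-modules. Then $W$ is abelian. All its proper submodules lie in one neutral submodule $W_0$, and $W/W_0$ is irreducible with weight $\alpha\ne0$.
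\end{lemma}

\begin{proof}
Proper submodules are neutral by minimality. Their sum $W_0$ is therefore neutral, hence proper. This gives the statements about $W_0$.

Choose $g$ with $\alpha(g)>0$. Then $W=W_0\oplus W_1$, where $W_1$ is the sum of the generalized eigenspaces of $\Ad g$ for the eigenvalues of modulus $e^{\alpha(g)}$. Eigenvalues multiply under brackets. Hence $[W_1,W_1]=0$ and $[W_0,W_1]\subset W_0\cap W_1=0$. The center of $W$ is thus a submodule containing $W_1$, so it equals $W$.
\end{proof}

We identify $W$ with the closed normal vector subgroup $\exp W$. Put $\rho=\Ad|_W$ and $d=\dim W$. Choose an inner product on $W$ for which $\tilde\rho=e^{-\alpha}\rho$ acts isometrically on $W/W_0$. For vectors in $W$, $|\cdot|$ denotes this Euclidean norm. Write $\xi_j=g_{j-1}^{-1}g_j$.

\begin{lemma}\label{lem.Span}
For every $\eps>0$ there are $\gamma>0$ and $N$ with the following property. For each large integer $T$ there is a deterministic set $\mathcal J\subset\{0,\dots,T-1\}$ of at most $N$ elements such that
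\[
\Gamma=\sum_{j\in\mathcal J}\rho(g_j)\rho(g_j)^*
\quad\text{satisfies}\quad
\PP\big(\Gamma\ge e^{2\gamma\sqrt T}\,\mathrm{Id}\big)\ge1-\eps .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one increment.} There is $a\ge1$ such that
\begin{equation}\label{eq.Anti}
\mu_1\big\{x:|\langle u,\tilde\rho(x)y\rangle|\le L^{-a}\big\}\longrightarrow0\qquad(L\to\infty),
\end{equation}
uniformly over $|u|=1$, $\dist(y,W_0)=1$ and $|y|\le L$.

Indeed, the functions $F_{u,y}=\langle u,\tilde\rho(\cdot)y\rangle$ span a finite-dimensional space of real analytic functions. Give it a Euclidean norm. A vector outside $W_0$ generates the module $W$, so $F_{u,y}\ne0$ when $u\ne0$ and $y\notin W_0$. The \L ojasiewicz inequality for semialgebraic functions \cite[Corollary 2.6.7]{BCR} then gives $\|F_{u,y}\|\ge c\dist(y,W_0)^a$ for unit vectors $u,y$. By homogeneity, $\|F_{u,y}\|\ge cL^{1-a}$ in the range of \eqref{eq.Anti}. Nonzero analytic functions have null zero sets, so compactness of the unit sphere gives $\sup_{\|F\|=1}\mu_1\{|F|\le\delta\}\to0$ as $\delta\to0$. This proves \eqref{eq.Anti}.

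\emph{Step 2: one scale.} Let $B_s=\alpha(g_s)$. For $\theta\in(0,1/4]$, to be fixed below, consider the event
\[
E_R=\big\{|B_s-2R\sin^2(\pi d\,s/R^2)|\le\theta R\ \text{ for }0\le s\le R^2\big\}.
\]
Fix a unit vector $v\perp W_0$, and put $L=e^{4\theta R}$. For large $R$ and $1\le i\le d$, set
\begin{gather*}
s_i=\lfloor(i-1)R^2/d\rfloor,\qquad t_i=\lfloor(i-\tfrac12)R^2/d\rfloor,\\
v_i=\tilde\rho(g_{t_i})v,\qquad y_i=\tilde\rho(g_{s_i+1}^{-1}g_{t_i})v .
\end{gather*}
Note that $\dist(y_i,W_0)=1$. On $E_R$ we have $B\ge-\theta R$ on $[0,R^2]$, as well as $B_{s_i},B_{s_i+1}\le2\theta R$ and $B_{t_i}\ge R$. With probability $1-o(1)$, $|\xi_j|\le\sqrt R$ for all $j\le R^2$.

The weights of $\tilde\rho$ are $-\alpha,\dots,-\alpha,0$, in this order. So the maximum in \eqref{eq.Norm} is at most $\max_{0\le j\le k}e^{-\alpha(x_1\cdots x_j)}$. On the two events just described, it follows for large $R$ that
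\[
\|\tilde\rho(g_{s_i})\|,\ |v_i|,\ |y_i|\le L,\qquad
|\det\tilde\rho(g_{s_i})|=e^{-B_{s_i}\dim W_0}\ge L^{-d}.
\]
In particular, the singular values of $\tilde\rho(g_{s_i})$ are at least $L^{-2d}$.

Choose a unit vector $u_i$ orthogonal to $v_1,\dots,v_{i-1}$, as a measurable function of these vectors. Then
\[
\langle u_i,v_i\rangle=\langle\tilde\rho(g_{s_i})^*u_i,\ \tilde\rho(\xi_{s_i+1})y_i\rangle,
\]
and $\xi_{s_i+1}$ is independent of $(u_i,g_{s_i},y_i)$. Apply \eqref{eq.Anti} conditionally on this triple. On $E_R$, outside an event of probability $o(1)$, we obtain $|\langle u_i,v_i\rangle|\ge L^{-a-2d}$ for all $i$. Hence $|\det(v_1,\dots,v_d)|\ge L^{-d(a+2d)}$. Since $|v_i|\le L$, this gives $\sum_iv_iv_i^*\ge L^{-a'}\mathrm{Id}$, where $a'\ge1$ depends only on $a$ and $d$. Fix $\theta=1/(4a')$. On the same event,
\begin{equation}\label{eq.OneScale}
\sum_{i=1}^d\rho(g_{t_i})\rho(g_{t_i})^*\ge e^{2R}\sum_{i=1}^dv_iv_i^*\ge e^R\,\mathrm{Id}.
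\end{equation}

\emph{Step 3: several scales.} By Brownian scaling, $\PP(E_R)$ is a positive constant. Thus $\limsup_jE_{2^{-j}}$ has positive probability, and by Blumenthal's law it has probability one. Choose $k$ such that $\bigcup_{j=1}^kE_{2^{-j}\sqrt T}$ has probability at least $1-\eps/2$. By scaling this probability does not depend on $T$. Let $\mathcal J$ consist of the times $t_i$ for these $k$ scales. Then \eqref{eq.OneScale} proves the lemma with $N=kd$ and $2\gamma=2^{-k}$.
\end{proof}

The next argument is a discrete version of the usual perturbation in Malliavin calculus, with $\Gamma$ as the covariance matrix.

\begin{lemma}\label{lem.Shift}
With $\eps,\gamma$ as above and $T$ a large integer, $\phi_T(w)\le2\eps$ for all $w\in W$ with $|w|\le e^{\gamma\sqrt T/2}$.
\end{lemma}

\begin{proof}
On the event of Lemma~\ref{lem.Span}, put $w_{j+1}=\rho(g_j)^*\Gamma^{-1}w$ for $j\in\mathcal J$. In all other cases put $w_{j+1}=0$. On that event,
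\[
(w_1\xi_1)\cdots(w_T\xi_T)=\Big(\sum_j\rho(g_j)w_{j+1}\Big)g_T=wg_T,
\]
and $\sum_j|w_j|^2=\langle\Gamma^{-1}w,w\rangle\le e^{-\gamma\sqrt T}$.

Since $W$ is abelian, the $w_j$ depend only on the cosets $\xi_iW$. The map $\Psi:(\xi_j)\mapsto(w_j\xi_j)$ is therefore a translation on each coset of $W^T$ in $G^T$. It is bijective, and it preserves $\lambda^{\otimes T}$ by Weil's integration formula. So $\Psi_\sharp\mu_1^{\otimes T}$ has density $\prod_jq_1(w_j^{-1}\xi_j)$. Let
\[
\Omega_T(x)=\sup\{|q_1(u^{-1}x)-q_1(x)|:u\in W,\ |u|^2\le e^{-\gamma\sqrt T}\}.
\]
Expanding the product gives
\[
\|\Psi_\sharp\mu_1^{\otimes T}-\mu_1^{\otimes T}\|\le\big(1+\|\Omega_T\|_{L^1(\lambda)}\big)^N-1 .
\]
This tends to zero by \eqref{eq.Gauss} and dominated convergence. Pushing both measures forward by multiplication gives $\phi_T(w)\le\eps+o(1)$, uniformly in $w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.Mixing}]
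By Lemma~\ref{lem.Fisher}, $\E\phi_t(g_s)\le\sqrt{I(t)}\,\E|g_s|$. For $s\le\eta t$ and $\eta\le1$, this is $O(\sqrt\eta)$ uniformly on bounded intervals of $t$. Under polynomial growth it is $O(\sqrt\eta)$ for all $t$. So we need only treat large $t$ when $\Ad$ is not neutral. Take $W$ from Lemma~\ref{lem.Ideal}. By induction, the proposition holds for $G/W$.

Fix $\eps>0$ and the corresponding $\gamma$. Let $\eta\le1/4$, $r=\sqrt\eta\,t$ and $T=\lfloor t/2\rfloor$. Given $h\in G$, lift a maximal coupling from $G/W$ using conditional distributions. This gives random $x,x'$, each with law $\mu_r$, such that $w=(x')^{-1}hx$ lies in $W$ except with probability $\phi_r^{G/W}(hW)$. By convexity,
\[
\phi_t(h)\le\E\|hx\mu_{t-r}-x'\mu_{t-r}\|\le\E\phi_T(w).
\]
Lemma~\ref{lem.Length} and Markov's inequality give
\[
\PP\big(w\in W,\ |w|>e^{\gamma\sqrt T/2}\big)\le\frac{C(1+\ell(h)+\sqrt r)}{\gamma\sqrt t}.
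\]
Apply Lemma~\ref{lem.Shift} and integrate $h$ against $\mu_s$, where $s\le\eta t=\sqrt\eta\,r$. For $t\ge t_\eps$ we get
\[
\E\phi_t(g_s)\le\omega_{G/W}(\sqrt\eta)+2\eps+C\gamma^{-1}(t^{-1/2}+\eta^{1/4}).
\]
Increase $t_\eps$ so that $C\gamma^{-1}t_\eps^{-1/2}\le\eps$. Together with the bound for $t\le t_\eps$, this gives $\limsup_{\eta\to0}\omega_G(\eta)\le3\eps$.
\end{proof}

\subsection{Heat kernel measures at different times}

From now on $\omega=\omega_G$. Overlap between convolution powers at proportional times was studied by Erschler and Ozawa \cite{EO}. We need a version that retains almost all the mass and holds for a whole interval of times at once.

\begin{proposition}\label{prop.Time}
For every $K>1$ and $\eps>0$ there is $A$ with the following property. For every $t>0$ there is a measure $0\le\nu\le\mu_t$, of mass at least $1-\eps$, such that $\nu\le A\mu_s$ for all $s\in[t/K,Kt]$.
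\end{proposition}

\begin{proof}
\emph{Step 1: a common part.} The operators
\[
\widehat P_su(g)=\int u(h^{-1}g)\,\mu_s(dh)
\]
form a symmetric Markov semigroup on $L^2(\lambda)$, and $q_{t+s}=\widehat P_sq_t$. Stein's maximal theorem \cite[Chapter III]{Stein} gives $\|\sup_s|\widehat P_su|\|_2\le C\|u\|_2$, and the spectral theorem gives $\|\partial_s\widehat P_s\|_{2\to2}\le1/s$.

Let $\psi=\sqrt{q_t}$. Since $\|\psi(h^{-1}\cdot)-\psi\|_2^2\le2\phi_t(h)$, we have $\|\widehat P_{\eta t}\psi-\psi\|_2^2\le2\omega(\eta)$. Splitting $\psi=(\psi-\widehat P_{\eta t}\psi)+\widehat P_{\eta t}\psi$ gives
\begin{align*}
\Big\|\sup_{s\le\eta^2t}|\widehat P_s\psi-\psi|\Big\|_2
&\le C\sqrt{\omega(\eta)}+\int_0^{\eta^2t}\|\partial_s\widehat P_{\eta t+s}\psi\|_2\,ds\\
&\le C\sqrt{\omega(\eta)}+\eta .
\end{align*}
Fix $\eta$ making this at most $1/4$. Then $\psi_*=\inf_{s\le\eta^2t}\widehat P_s\psi$ has norm at least $3/4$, and $q_{t+s}\ge(\widehat P_s\psi)^2\ge\psi_*^2$ for $0\le s\le\eta^2t$. Put $\delta=\eta^2/(2+\eta^2)$. We have shown that for every $\tau>0$ there is a measure $\beta$ of mass $1/2$ such that $\beta\le\mu_s$ whenever $|s-\tau|\le\delta\tau$.

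\emph{Step 2: almost all the mass.} Let $m$ be a multiple of $4$ and $\tau=t/m$. Write $\mu_\tau=\beta+\beta'$, and expand $\mu_t=(\beta+\beta')^{*m}$ into $2^m$ words, each of mass $2^{-m}$. Let $\nu$ be the sum of the words with at least $m/4$ letters $\beta$. For large $m=m(\eps)$ its mass is at least $1-\eps$.

In such a word, bound $m/4$ of the letters $\beta$ by $\mu_{s'}$, where $|s'-\tau|\le\delta\tau$, and bound the remaining letters by $\mu_\tau$. The word is then at most $\mu_s$, for any $s$ with $|s-t|\le\delta t/4$. This proves the proposition for $K=1+\delta/4$ and every $\eps$, with $A=2^m$.

\emph{Step 3: from $K$ to $K^2$.} Take $\nu$ and $A$ for time $t$ and error $\eps/3$. Take $\nu_\pm$ and $A'$ for the times $K^{\pm1}t$ and error $\eps/(3A)$. Since $(\nu-A\nu_\pm)_+\le A(\mu_{K^{\pm1}t}-\nu_\pm)$, the measure $\nu\wedge A\nu_+\wedge A\nu_-$ has mass at least $1-\eps$. It is bounded by $AA'\mu_s$ for $s\in[t/K^2,K^2t]$. Iteration finishes the proof.
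\end{proof}

\subsection{The Poincar\'e inequality}

Put $J(t)=t^{1/2}+t^{3/4}$, so that $\int_0^t\sqrt{I(s)}\,ds\le CJ(t)$. We start with a weak inequality, in the spirit of \cite{RW}.

\begin{lemma}\label{lem.Weak}
There is $C_1$ such that, for all $t>0$, all $f\in\mathcal C$ and any median $m$ of $f$ under $\mu_t$,
\[
\mu_t\big\{|f-m|>C_1J(t)\cE_t(f)^{1/2}\big\}\le\tfrac1{10}.
\]
\end{lemma}

\begin{proof}
Integration by parts gives
\[
\partial_sP_sf(g)=-\frac12\int\langle\nabla f(gh),\nabla\log p_s(h)\rangle\,\mu_s(dh),
\]
and hence
\begin{equation}\label{eq.Pseudo}
|P_{t/2}f-f|\le\int_0^{t/2}\sqrt{I(s)}\,(P_s|\nabla f|^2)^{1/2}\,ds .
\end{equation}

Suppose first that $0\le f\le1$. Fix an integer $k\ge1$ and $\eps>0$, and let $\sigma=t+jt/2$ with $0\le j<k$. Proposition~\ref{prop.Time} gives $\nu\le\mu_\sigma$, of mass at least $1-\eps$, such that $\nu\le A\mu_s$ for $s\in[t/2,t]$. Here $A=A(k,\eps)$. Then $\nu*\mu_s\le A\mu_t$ for $s\le t/2$, so \eqref{eq.Pseudo} yields
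\[
\int|P_{t/2}f-f|\,d\nu\le C\sqrt A\,J(t)\cE_t(f)^{1/2}.
\]
The same bound, with $2C$, holds with $f^2$ in place of $f$ on the left. Therefore
\begin{align*}
\E\big(f(g_{\sigma+t/2})-f(g_\sigma)\big)^2
&=\int\big[(P_{t/2}f^2-f^2)-2f(P_{t/2}f-f)\big]d\mu_\sigma\\
&\le\eps+C\sqrt A\,J(t)\cE_t(f)^{1/2},
\end{align*}
where we used that the integrand lies in $[0,1]$.

Let $T=kt/2$. Summing the $k$ increments bounds $\|f(g_{t+T})-f(g_t)\|_2$, and hence $\E|P_Tf(g_t)-f(g_t)|$. Also $\E|P_Tf(g_t)-P_Tf(e)|\le\omega(2/k)$. Thus
\[
\int|f-P_Tf(e)|\,d\mu_t\le\omega(2/k)+k\big(\eps+C\sqrt A\,J(t)\cE_t(f)^{1/2}\big)^{1/2}.
\]
Choose $k$ large and then $\eps$ small. We obtain $\delta>0$, independent of $t$, such that the right side is at most $1/20$ whenever $J(t)\cE_t(f)^{1/2}\le\delta$.

For a general nonconstant $f$, let $\Lambda=2J(t)\cE_t(f)^{1/2}/\delta$, and apply this to $F=\chi(\pm(f-m)/\Lambda)$. Since $\mu_t\{F=0\}\ge1/2$, we have $\int|F-a|\,d\mu_t\ge\mu_t\{F=1\}$ for every constant $a$. So each of the sets $\{\pm(f-m)\ge\Lambda\}$ has measure at most $1/20$.
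\end{proof}

We now remove the exceptional set. Comparing medians in place of means is an idea from the John--Str\"omberg theory of mean oscillation \cite{Stromberg}. Here we apply it along the Brownian path.

\begin{proposition}\label{prop.Poincare}
For all $t>0$, $C_P(G,t)\le C(t+t^{3/2})$.
\end{proposition}

\begin{proof}
For $r>0$, the process $s\mapsto g_s\mu_{r-s}$ is a measure-valued martingale. So $\|g_s\mu_{r-s}-\mu_r\|$ is a submartingale, continuous for $s<r$. Its expectation at $s=\eta r$ is at most $2\omega(\eta/(1-\eta))$. By Doob's inequality we can fix $\eta\in(0,1)$ such that
\begin{equation}\label{eq.Doob}
\PP\Big(\sup_{s\le\eta r}\|g_s\mu_{r-s}-\mu_r\|<\tfrac16\Big)\ge\tfrac12\qquad\text{for all }r>0 .
\end{equation}

Fix $t>0$ and $f\in\mathcal C$. Put $\Pi_s=g_s\mu_{t-s}$, and define stopping times by $\tau_0=0$ and
\[
\tau_{j+1}=\inf\{s>\tau_j:\|\Pi_s-\Pi_{\tau_j}\|\ge\tfrac16\}\wedge\big(\tau_j+\eta(t-\tau_j)\big).
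\]
They are smaller than $t$. They increase to $t$, because $\Pi_s$ is continuous in total variation on $[0,t)$. Let $D_j$ be the length of the compact interval
\[
\mathcal I_j=\{a\in\R:\ \Pi_{\tau_j}\{f\le a\}\ge\tfrac13,\ \ \Pi_{\tau_j}\{f\ge a\}\ge\tfrac13\}.
\]
A median of $f$ under $\Pi_{\tau_{j+1}}$ belongs to both $\mathcal I_j$ and $\mathcal I_{j+1}$. Since $\Pi_{\tau_j}$ converges weakly to the point mass at $g_t$, the intervals shrink to $f(g_t)$. Hence, for a fixed number $m\in\mathcal I_0$,
\begin{equation}\label{eq.Chain}
|f(g_t)-m|\le\sum_{j\ge0}D_j .
\end{equation}

Let $\Lambda_s=C_1J(t-s)\big(P_{t-s}|\nabla f|^2(g_s)\big)^{1/2}$. By Lemma~\ref{lem.Weak} and left invariance, $f$ lies in an interval of length $2\Lambda_s$ with $\Pi_s$-probability at least $9/10$. If $\tau_j\le s\le\tau_{j+1}$, it lies in that interval with $\Pi_{\tau_j}$-probability at least $9/10-1/6>2/3$. The interval then contains $\mathcal I_j$, so $D_j\le2\Lambda_s$.

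Put $Z_j=\int_{\tau_j}^{\tau_{j+1}}\Lambda_s(t-s)^{-1}ds$. By \eqref{eq.Doob} and the strong Markov property,
\[
\E[Z_j\mid\mathcal F_{\tau_j}]\ge\frac{D_j}2\,\E\Big[\frac{\tau_{j+1}-\tau_j}{t-\tau_j}\,\Big|\,\mathcal F_{\tau_j}\Big]\ge\frac\eta4D_j,
\]
where $(\mathcal F_s)$ is the filtration of $(g_s)$. The sums $S_k=\sum_{j\le k}D_j$ are bounded and $\mathcal F_{\tau_k}$-measurable. Therefore
\[
\E S_k^2\le2\sum_{j\le k}\E[D_jS_j]\le\frac8\eta\sum_{j\le k}\E[Z_jS_j]\le\frac8\eta\Big\|\sum_jZ_j\Big\|_2\|S_k\|_2 .
\]
Finally, $\|\Lambda_s\|_2=C_1J(t-s)\cE_t(f)^{1/2}$. By \eqref{eq.Chain} and Minkowski's inequality,
\[
\|f(g_t)-m\|_2\le\frac{8C_1}\eta\,\cE_t(f)^{1/2}\int_0^t\frac{J(r)}r\,dr\le CJ(t)\cE_t(f)^{1/2}.\qedhere
\]
\end{proof}

\subsection{The logarithmic Sobolev inequality}

Functions with very small support satisfy a better inequality. Far from the origin we use the growth of the heat kernel in time. A differential form of this idea is used in \cite{BY}; the form \eqref{eq.Growth} below needs only Gaussian bounds. Let $\kappa$ be as in \eqref{eq.Slow} with $T=1$.

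\begin{lemma}\label{lem.Small}
There is $C_2$ with the following property. If $t>0$, $m\ge\kappa(1+t)$ is an integer, and $f\in\mathcal C$ satisfies $\mu_t\{f\ne0\}\le e^{-C_2m}$, then
\[
\int f^2d\mu_t\le C_2\,\frac tm\,\cE_t(f).
\]
\end{lemma}

\begin{proof}
Put $\tau=t/m$, $r=\kappa\tau\le1$ and $k=m-\kappa+1$, so that $t-r+\tau=k\tau$. Write $g_{k\tau}=x_1\cdots x_k$ with independent $x_j$ of law $\mu_\tau$. Applying \eqref{eq.Slow} to the $j$th factor gives
\[
\E\big[F(g_{k\tau})e^{c|x_j|^2/\tau}\big]\le C\int F\,d\mu_t
\]
for all Borel $F\ge0$. Average over $j$, and use convexity and $\sum_j|x_j|\ge|g_{k\tau}|$. This gives
\begin{equation}\label{eq.Growth}
\exp\Big(\frac{c|g|^2}{m^2\tau}\Big)\,q_{k\tau}(g)\le Cq_t(g).
\end{equation}

Let $\mathcal B=\{|g|\le Km\sqrt\tau\}$. By \eqref{eq.Growth} we can fix the constant $K$ so that
\begin{equation}\label{eq.Far}
\int\big(P_\tau(f1_{\mathcal B^c})\big)^2d\mu_{t-r}\le\int_{\mathcal B^c}f^2d\mu_{k\tau}\le\frac1{16}\int f^2d\mu_t .
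\end{equation}
A point $g\in\mathcal B$ is joined to $e$ by $m$ steps of length at most $K\sqrt\tau$. In the Chapman--Kolmogorov formula, restrict the $m-1$ intermediate variables to balls of radius $\sqrt\tau$ around the points of this chain. Then \eqref{eq.Gauss} gives $q_t(g)\ge e^{-Cm}/V(\sqrt\tau)$. For $S=\mathcal B\cap\{f\ne0\}$ it follows that
\[
\sup P_\tau1_S\le C\lambda(S)/V(\sqrt\tau)\le Ce^{(C-C_2)m}.
\]
For large $C_2$, the Cauchy--Schwarz inequality and \eqref{eq.Growth} now give
\begin{equation}\label{eq.Near}
\int\big(P_\tau(f1_{\mathcal B})\big)^2d\mu_{t-r}\le\sup P_\tau1_S\int f^2d\mu_{k\tau}\le\frac1{16}\int f^2d\mu_t .
\end{equation}
By \eqref{eq.Far} and \eqref{eq.Near}, $\|P_\tau f(g_{t-r})\|_2\le\frac12\|f(g_t)\|_2$.

On the other hand, $\mu_\tau\le C\mu_r$ implies $|P_\tau f(g)-P_rf(g)|^2\le C\Var_{g\mu_r}(f)$. Proposition~\ref{prop.Poincare} at time $r\le1$ therefore gives
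\[
\|f(g_t)-P_\tau f(g_{t-r})\|_2^2\le C\,\E\Var_{g_{t-r}\mu_r}(f)\le Cr\,\cE_t(f).
\]
The triangle inequality finishes the proof, after increasing $C_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.Main}(1)]
The Poincar\'e bound is Proposition~\ref{prop.Poincare}. For the other bound we use the standard truncation method \cite{BCLS}. Let $f\in\mathcal C$ with $\int f^2d\mu_t=1$, and put $f_j=2^j\chi(2^{-j}|f|-1)\in\mathcal C$. Then $\mu_t\{f_j\ne0\}\le4^{-j}$. For $j\ge j_0=\lceil C(1+t)\rceil$, Lemma~\ref{lem.Small} applies with $m=\lfloor j/C_2\rfloor$ and gives
\[
j\,4^j\mu_t\{|f|\ge2^{j+1}\}\le Ct\int_{\{2^j<|f|<2^{j+1}\}}|\nabla f|^2d\mu_t .
\]
Summing over $j\ge j_0$ yields $\int f^2\log f^2\,d\mu_t\le Cj_0+Ct\,\cE_t(f)$. By homogeneity, every $f\in\mathcal C$ satisfies
\[
\Ent_{\mu_t}(f^2)\le Ct\,\cE_t(f)+C(1+t)\int f^2d\mu_t .
\]
Apply this to $f-\int f\,d\mu_t$, and use \eqref{eq.Rothaus} and Proposition~\ref{prop.Poincare}. We get
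\[
C_{LS}(G,t)\le Ct+C(1+t)C_P(G,t)\le C(t+t^{5/2}).
\]
By \eqref{eq.Transfer}, both bounds hold on every homogeneous space.
\end{proof}

\begin{remark}\label{rem.Poly}
Under polynomial growth one can take $J(t)=\sqrt t$, and \eqref{eq.Gauss} and \eqref{eq.Slow} hold at all times. Lemma~\ref{lem.Small} then holds for all $m\ge2\kappa$, so $j_0$ is a constant. The proof gives $C_{LS}(G,t)\le Ct$, which recovers the bound that follows from \cite[Theorem E]{BY}.
\end{remark}

\section{Groups of similarities and exponential growth}\label{sec.Sim}

In this section $G$ is amenable of exponential growth, and need not be simply connected. The model case is the affine group of the line. We first recall the standard reduction to groups of similarities.

\begin{lemma}\label{lem.Sim}
The group $G$ acts smoothly on a Euclidean space $U\ne0$ by maps
\[
g\cdot y=e^{\alpha(g)}O(g)y+b(g),
\]
with $O(g)$ orthogonal and $\alpha\ne0$. Some one-parameter subgroup acts by the translations $y\mapsto y+sz$, where $|z|=1$.
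\end{lemma}

\begin{proof}
Let $\mathfrak q$ be a quotient of $\mathfrak g$ of least dimension that is not neutral, and let $U$ be a minimal nonzero ideal of $\mathfrak q$. Then $\mathfrak q/U$ is neutral, so the irreducible module $U$ has weight $\alpha\ne0$. Decompose $\mathfrak q$ by the moduli of the eigenvalues of an element $g$ with $\alpha(g)\ne0$. As in Lemma~\ref{lem.Ideal}, $U$ is abelian, and $\mathfrak q=U\rtimes\mathfrak q_0$ for a subalgebra $\mathfrak q_0$. The centralizer of $U$ in $\mathfrak q_0$ is an ideal of $\mathfrak q$ with non-neutral quotient, so it is zero.

Thus $\mathfrak q$ is the Lie algebra of a connected group of similarities of $U$ that contains all translations and a strict contraction. A central element of this group must be a translation commuting with the contraction, so the center is trivial. The group is therefore the adjoint group of $\mathfrak q$, onto which $G$ maps.
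\end{proof}

\begin{lemma}\label{lem.Return}
Let $\psi(y)=(1+|y|^2)^{-1}$. Then $\E\psi(b(g_t))\le Ct^{-1/2}$ for $t\ge1$.
\end{lemma}

\begin{proof}
The integral of $\psi$ over any line is at most $\pi$. By \eqref{eq.Harnack}, for all $g\in G$ and $y\in U$,
\begin{equation}\label{eq.Line}
\int\psi(gx\cdot y)\,\mu_1(dx)\le C\int\!\!\int_0^1\psi\big(g\cdot(x\cdot y+sz)\big)\,ds\,\mu_2(dx)\le Ce^{-\alpha(g)}.
\end{equation}

Let $B_s=\alpha(g_s)$ and $B^*=\max_{s\le t-1}B_s$. Fix an integer $k\ge0$, and let $\tau$ be the first time $B$ hits $k$. Put $\xi=g_\tau^{-1}g_{\tau+1}$ and
\[
B'=\max\{B_s-B_{\tau+1}:\tau+1\le s\le t-1\},
\]
with $B'=0$ if the range is empty. On $\{k\le B^*<k+1\}$ we have $\tau\le t-1$ and $B'\le1+|\alpha(\xi)|$. So the indicator of this event is at most $1_{\{\tau\le t-1\}}e^{1+|\alpha(\xi)|-B'}$.

The increment $\xi$ is independent of the path up to $\tau$ and of the increments after $\tau+1$. Also $b(g_t)=g_\tau\xi\cdot b(g_{\tau+1}^{-1}g_t)$. Integrate first in $\xi$, using Cauchy--Schwarz, $\psi^2\le\psi$ and \eqref{eq.Line}. This gives
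\begin{align*}
\E[\psi(b(g_t));\,k\le B^*<k+1]&\le Ce^{-k/2}\,\E[e^{-B'};\,\tau\le t-1]\\
&\le Ce^{-k/2}\,\E[(t-\tau)^{-1/2};\,\tau<t].
\end{align*}
The second line uses $\E\exp(-\max_{s\le r}B_s)\le C(1+r)^{-1/2}$, which follows from the reflection principle. By the strong Markov property, the last expectation is a constant times the density of $B_t$ at $k$. It is therefore at most $Ct^{-1/2}$. Summing over $k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.Main}(2)]
Let $F=1+e^{2\alpha}+|b|^2$ and $f=\log F$. Since $|b(g^{-1})|=e^{-\alpha(g)}|b(g)|$, we have $F(g^{-1})=e^{-2\alpha(g)}F(g)$. In other words, $f(g)-f(g^{-1})=2\alpha(g)$. The symmetry of $\mu_t$ gives
\[
\Var_{\mu_t}(f)\ge\Var_{\mu_t}(\alpha)=ct .
\]
From $b(gh)=b(g)+e^{\alpha(g)}O(g)b(h)$ we get $|\nabla b|\le Ce^\alpha$, and so $|\nabla F|\le Ce^\alpha\sqrt F$. Hence
\[
|\nabla f|^2(g)\le C/F(g^{-1})\le C\psi(b(g^{-1})).
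\]
By symmetry and Lemma~\ref{lem.Return}, $\cE_t(f)\le Ct^{-1/2}$. The function $f$ has bounded gradient and lies in $L^2(\mu_t)$, so it is an admissible test function. Thus $C_P(G,t)\ge ct^{3/2}$.
\end{proof}

\begin{remark}
If $G$ is unimodular and the $X_i$ form an orthonormal basis, $\Delta$ is the Laplace--Beltrami operator. So for every left-invariant Riemannian metric on $\operatorname{Sol}$, the heat kernel measure has Poincar\'e constant of exact order $t^{3/2}$ for $t\ge1$. The linear bound suggested in the introduction of \cite{Melcher} fails there.
\end{remark}

\section{Noncompact simple groups and non-amenability}\label{sec.Simple}

For nonzero vectors $x,y$ in a Euclidean space put $\delta(x,y)=|x\wedge y|/(|x||y|)$. We use the following consequence of Le Page's theorem.

\begin{theorem}[{\cite[Part A, Proposition V.2.3]{BL}}]\label{thm.LePage}
Let $A_1,A_2,\dots$ be i.i.d.\ invertible matrices with $\E(\|A_1\|+\|A_1^{-1}\|)<\infty$. Suppose that the semigroup generated by their support preserves no finite union of nonzero proper subspaces, and contains a matrix with a simple dominant eigenvalue. Then $\E\,\delta(A_k\cdots A_1x,A_k\cdots A_1y)\le Ce^{-ck}$, uniformly in $x,y\neq0$.
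\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm.Main}(3)]
Since $G$ is not amenable, $\mathfrak g$ has a noncompact simple quotient $\mathfrak s$. Choose $0\ne Z\in\mathfrak s$ with $\operatorname{ad}Z$ diagonalizable over $\R$, and let $j$ be the multiplicity of its largest eigenvalue. On $\Lambda^j\mathfrak s$, $\exp Z$ has a simple dominant eigenvalue greater than $1$. Let $\rho$ be the irreducible summand containing this eigenvalue, regarded as a representation of $G$. It has determinant one, so its dimension is at least two. Since $G$ is connected, $\rho(G)$ preserves no finite union of nonzero proper subspaces. By \eqref{eq.Gauss}, Theorem~\ref{thm.LePage} applies to the law of $\rho(g_1)$.

Write $A=\rho(g)$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Our test functions are the entries of
\[
\Sigma(g)=AA^*/\tr(AA^*).
\]
Left-invariant differentiation moves $A$ in a direction $AX$. On the sphere $\tr(AA^*)=1$, the derivative of $AA^*/\tr(AA^*)$ in this direction is a polynomial in $A$ that vanishes on matrices of rank one. Hence, with $(e_i)$ an orthonormal basis,
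\[
|\nabla\Sigma|\le C\frac{\sigma_2}{\sigma_1},\qquad
\frac{\sigma_2}{\sigma_1}=\frac{\|\Lambda^2A\|}{\|A\|^2}\le\sum_{i<i'}\delta(Ae_i,Ae_{i'}).
\]
Condition on the increment over $[\lfloor t\rfloor,t]$ and apply Theorem~\ref{thm.LePage}. This gives $\int(\sigma_2/\sigma_1)\,d\mu_t\le Ce^{-ct}$. So every entry of $\Sigma$ has energy at most $Ce^{-ct}$.

It remains to bound the sum of the variances of the entries from below for large $t$. Suppose it tends to zero along $t_k\to\infty$. Along a subsequence, $\Sigma(g_{t_k})$ converges in probability to a constant matrix $\Sigma_0$. It has rank one, since $\sigma_2/\sigma_1\to0$ in probability. By \eqref{eq.Harnack}, $h\mu_{t_k-1}\le C_h\mu_{t_k}$. Thus $\Sigma(hg_{t_k-1})\to\Sigma_0$ in probability for every $h\in G$, including $h=e$. But $\Sigma(hg)$ is proportional to $\rho(h)\Sigma(g)\rho(h)^*$. So the range of $\Sigma_0$ is an invariant line, which contradicts irreducibility.
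\end{proof}

\section{A ten-dimensional solvable group}\label{sec.Ten}

Let $G$ be the simply connected solvable group of $6\times6$ matrices
\[
g=\begin{pmatrix}D&b\\0&\mathrm{Id}_4\end{pmatrix},\qquad
D=\begin{pmatrix}1&x\\0&e^a\end{pmatrix},\quad a,x\in\R,\quad b\in\R^{2\times4},
\]
and let the $X_i$ be any basis of $\mathfrak g$. Let $A=(D\ \ b)$ have rows $r_1,r_2$, and put
\[
S=AA^*,\qquad u=S_{12}/S_{22},\qquad \Phi=\log S_{22}-\tfrac12\log\det S .
\]
The function $\Phi$ has small energy, and $u$ has a very small gradient where $\Phi$ is large. So we can localize $u$ to a very short interval at almost no cost in energy.

\begin{lemma}\label{lem.Ten}
For large $t$ the following hold.
\begin{enumerate}
\item[(a)] $|\nabla u|\le Ce^{-\Phi}$.
\item[(b)] The law of $u$ under $\mu_t$ has a density bounded by $C$.
\item[(c)] $\cE_t(\Phi)\le Ct^{-1/2}$.
\item[(d)] $\mu_t\{\Phi\ge2\sqrt t\}\ge c$.
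\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $r=r_1-ur_2$ is orthogonal to $r_2$, and $e^{-\Phi}=|r|/|r_2|$. Since $\widetilde Xr_i=r_iX$, we have $\widetilde Xu=(\langle rX,r_2\rangle+\langle r,r_2X\rangle)/|r_2|^2$.

(b) Let $h_s\in G$ have coordinates $x=s$, $a=0$, $b=0$. Then $u(h_sg)=u(g)+s$. Averaging \eqref{eq.Harnack} over $h_s$, $0\le s\le1$, gives the claim.

(c) The last four rows of $X\in\mathfrak g$ vanish. So $\widetilde XA=DE$ for a constant matrix $E$, and $\widetilde XS=DEA^*+AE^*D^*$. Since $\|S^{-1/2}A\|=1$,
\[
\|S^{-1/2}(\widetilde XS)S^{-1/2}\|\le C\|S^{-1/2}D\|.
\]
The left side controls the derivatives of both $\log S_{22}$ and $\log\det S$. Moreover $D^*S^{-1}D=(\mathrm{Id}+b'b'^*)^{-1}$, where $b'=-D^{-1}b=b(g^{-1})$. By the symmetry of $\mu_t$,
\begin{align*}
\cE_t(\Phi)&\le C\int\tr\big((bb^*)^{-1}\big)\,d\mu_t\\
&=C\int\big(\dist(b_1,\R b_2)^{-2}+\dist(b_2,\R b_1)^{-2}\big)\,d\mu_t,
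\end{align*}
where $b_1,b_2\in\R^4$ are the rows of $b$.

Translations of $b$ are left translations of $G$. So $\lambda$ is a multiple of Lebesgue measure in $b$ for fixed $D$. Inversion turns the derivatives in $b$ into left-invariant derivatives, and these are linear combinations of the $\widetilde X_i$. Hence $\int|\nabla_b\sqrt{q_t}|^2d\lambda\le CI(t)$. Apply Hardy's inequality $\int_{\R^3}F^2|y|^{-2}dy\le4\int_{\R^3}|\nabla F|^2dy$ to $\sqrt{q_t}$, as a function of the component of one row orthogonal to the other. This gives $\cE_t(\Phi)\le CI(t)$, and Lemma~\ref{lem.Fisher} applies.

(d) By Brownian scaling, the event
\[
\{|a(g_s)-15s/\sqrt t|\le\sqrt t\ \text{ for }0\le s\le t\}
\]
has a positive probability independent of $t$. On it, $\log S_{22}\ge2a(g_t)\ge28\sqrt t$. The representation $\Lambda^2\R^6$ has five weights equal to $a$ and ten equal to zero. On the same event, \eqref{eq.NormBM} therefore gives
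\[
\tfrac12\log\det S=\log|r_1\wedge r_2|\le\log\|\Lambda^2g_t\|\le25\sqrt t+\zeta_t .
\]
Since $\PP(\zeta_t>\sqrt t)\to0$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.Main}(4)]
Fix $\vartheta\in C_c^\infty((0,1))$ with $\int\vartheta^2=1$, and let $\eps=e^{-\sqrt t/2}$. For $y\in\R$ put
\[
f_y=\chi\Big(\frac\Phi{\sqrt t}-1\Big)\,\frac1{\sqrt\eps}\,\vartheta\Big(\frac{u-y}\eps\Big).
\]
These functions are smooth and bounded, have finite energy, and vanish where $\Phi\le\sqrt t$. By parts (a) and (c) of Lemma~\ref{lem.Ten},
\[
\int_\R\cE_t(f_y)\,dy\le\frac Ct\,\cE_t(\Phi)+C\eps^{-2}e^{-2\sqrt t}\le Ct^{-3/2}.
\]
Jensen's inequality gives $\Ent_\mu(f^2)\ge\log(1/\mu\{f\ne0\})\int f^2d\mu$. So by parts (b) and (d), for large $t$,
\[
\int_\R\Ent_{\mu_t}(f_y^2)\,dy\ge\mu_t\{\Phi\ge2\sqrt t\}\,\log\frac1{C\eps}\ge c\sqrt t .
\]
Integrating the logarithmic Sobolev inequality for $f_y$ over $y$ gives $C_{LS}(G,t)\ge ct^2$.
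\end{proof}

\begin{thebibliography}{99}

\bibitem{BCLS} D.~Bakry, T.~Coulhon, M.~Ledoux, and L.~Saloff-Coste, \emph{Sobolev inequalities in disguise}, Indiana Univ. Math. J. \textbf{44} (1995), 1033--1074.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Springer, 2014.

\bibitem{BY} F.~Baudoin and G.~Yang, \emph{Li--Yau inequalities on Dirichlet spaces}, arXiv:2612.09973, 2026.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem{BL} P.~Bougerol and J.~Lacroix, \emph{Products of random matrices with applications to Schr\"odinger operators}, Birkh\"auser, 1985.

\bibitem{Bourbaki} N.~Bourbaki, \emph{Lie groups and Lie algebras, Chapters 1--3}, Springer, 1989.

\bibitem{BTZ} J.~Brieussel, R.~Tessera, and T.~Zheng, \emph{Concentration inequalities for maximal displacement of random walks on groups of polynomial growth}, arXiv:2601.19417, 2026.

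\bibitem{DGS} B.~K.~Driver, L.~Gross, and L.~Saloff-Coste, \emph{Holomorphic functions and subelliptic heat kernels over Lie groups}, J. Eur. Math. Soc. \textbf{11} (2009), 941--978.

\bibitem{Eldredge} N.~Eldredge, \emph{Gradient estimates for the subelliptic heat kernel on $H$-type groups}, J. Funct. Anal. \textbf{258} (2010), 504--533.

\bibitem{EO} A.~Erschler and N.~Ozawa, \emph{Finite-dimensional representations constructed from random walks}, arXiv:1609.08585.

\bibitem{GL} M.~Gordina and L.~Luo, \emph{Logarithmic Sobolev inequalities on homogeneous spaces}, arXiv:2310.13470, 2023.

\bibitem{Gross75} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. \textbf{97} (1975), 1061--1083.

\bibitem{Gross92} L.~Gross, \emph{Logarithmic Sobolev inequalities on Lie groups}, Illinois J. Math. \textbf{36} (1992), 447--490.

\bibitem{Guivarch} Y.~Guivarc'h, \emph{Croissance polynomiale et p\'eriodes des fonctions harmoniques}, Bull. Soc. Math. France \textbf{101} (1973), 333--379.

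\bibitem{HZ} W.~Hebisch and B.~Zegarli\'nski, \emph{Coercive inequalities on metric measure spaces}, J. Funct. Anal. \textbf{258} (2010), 814--851.

\bibitem{Jenkins} J.~W.~Jenkins, \emph{Growth of connected locally compact groups}, J. Funct. Anal. \textbf{12} (1973), 113--127.

\bibitem{Li} H.-Q.~Li, \emph{Estimation optimale du gradient du semi-groupe de la chaleur sur le groupe de Heisenberg}, J. Funct. Anal. \textbf{236} (2006), 369--394.

\bibitem{Melcher} T.~Melcher, \emph{Hypoelliptic heat kernel inequalities on Lie groups}, Stochastic Process. Appl. \textbf{118} (2008), 368--388; arXiv:math/0508420.

\bibitem{RW} M.~R\"ockner and F.-Y.~Wang, \emph{Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups}, J. Funct. Anal. \textbf{185} (2001), 564--603.

\bibitem{Stein} E.~M.~Stein, \emph{Topics in harmonic analysis related to the Littlewood--Paley theory}, Princeton University Press, 1970.

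\bibitem{Stromberg} J.-O.~Str\"omberg, \emph{Bounded mean oscillation with Orlicz norms and duality of Hardy spaces}, Indiana Univ. Math. J. \textbf{28} (1979), 511--544.

\bibitem{Thompson} R.~Thompson, \emph{The rate of escape of random walks on polycyclic and metabelian groups}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{49} (2013), 270--287.

\bibitem{VSC} N.~Th.~Varopoulos, L.~Saloff-Coste, and T.~Coulhon, \emph{Analysis and geometry on groups}, Cambridge University Press, 1992.

\end{thebibliography}

\end{document}
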